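\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\obl}{\mathsf{obl}}
\newcommand{\perm}{\mathsf{perm}}
\newcommand{\app}{\mathsf{app}}
\newcommand{\naf}{\mathsf{not}\;}
\newcommand{\non}{\mathnormal{\sim}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\bB}{\mathsf{B}}
\newcommand{\bN}{\mathsf{N}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\cost}{\mathsf{cost}}

\title{Weak Permission under Local Encodings:\\
Semi-Stable, but neither Grounded, Preferred nor Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak permission should be justified exactly when the contrary obligation is not. This is known to fail under the grounded and stable semantics for one way of building arguments from norms. We consider all \emph{local} encodings: those that assemble an argumentation system from pieces, each determined by the norms within a fixed distance of an atom and bounded in size in terms of them. We require that the equivalence hold sceptically in every theory, that no complete extension conclude both a weak permission and the contrary obligation, and that stratified theories receive their standard outcome. We prove that no local encoding meets these requirements under the grounded, complete, preferred, stable or ideal semantics, even for theories without conflicting norms. Under the semi-stable and eager semantics, a norm-by-norm encoding of linear size meets all three.
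\end{abstract}

\section{Introduction}
\label{sec:intro}

In deontic argumentation, norms are turned into arguments, and an argumentation semantics decides which obligations and permissions are justified. Weak permission has a special place in this picture. No norm grants it: an act is weakly permitted when its prohibition cannot be established \cite{AB71}. An account of weak permission must therefore be able to report its own failures of justification.

Governatori \cite{Gov24} and Governatori and Rotolo \cite{GR25} observe that the grounded and stable semantics fall short here. When two unconditional obligations conflict, neither obligation is justified, and neither is the weak permission to do otherwise. In response, \cite{GR25} leaves Dung's semantics \cite{Dung95} and develops a dedicated one.

That observation concerns one way of building arguments from norms, and the literature offers many. It leaves open whether the fault lies with the semantics or with the construction of the arguments. Could some other encoding of the norms make a standard semantics support weak permission?

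We answer this question for all \emph{local} encodings. A local encoding assembles an argumentation system from pieces. Each piece depends only on the norms within a fixed distance of some atom, and its size is bounded in terms of those norms. Pieces may introduce and share arbitrary auxiliary statements, may depend on the names of the atoms, and need not be computable. We impose three requirements:
\begin{itemize}
\item in every theory, a weak permission is sceptically justified iff the contrary obligation is not;
\item no complete extension concludes both;
\item stratified theories, in which no cycle of dependencies passes through a weak permission or a conflict, receive their standard outcome.
\end{itemize}

Our main result is that no local encoding meets these requirements under the grounded, complete, preferred, stable or ideal semantics (Theorem~\ref{thm:no}). This holds already for theories without conflicting norms. Since conflicting norms cancel in the standard outcome, it also holds for theories that never mention weak permission (Corollary~\ref{cor:conflict}). In contrast, a norm-by-norm encoding of linear size meets the requirements under the semi-stable and eager semantics (Theorem~\ref{thm:yes}). The question is thus settled for all seven semantics.

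The paper is organised as follows. Section~\ref{sec:challenge} explains why the familiar examples do not decide the matter, and Section~\ref{sec:defs} gives the definitions. Sections~\ref{sec:modular} and~\ref{sec:local} prove the negative results, first for norm-by-norm encodings and then for all local ones. Section~\ref{sec:semi} gives the positive result. Section~\ref{sec:discussion} examines the hypotheses, Section~\ref{sec:related} covers related work, and Section~\ref{sec:summary} concludes.

\section{Closure as a Challenge for Argumentation}
\label{sec:challenge}

The argumentative reading of weak permission put forward in \cite{GR25} is the equivalence
\begin{equation}
\label{eq:closure}\tag{Closure}
\perm_w(a)\text{ is justified}\quad\text{iff}\quad\obl(\neg a)\text{ is not justified}.
\end{equation}
It guarantees an answer to every case: whoever cannot be shown to have acted against a prohibition has acted permissibly. Two kinds of example might seem to put it beyond the reach of Dung's semantics.

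\begin{example}
\label{ex:conflict}
The first is a conflict, here in a shortened form of a scenario from \cite{GR25}:
\[
\Rightarrow\obl(a)\qquad\quad
\Rightarrow\obl(\neg a)\qquad\quad
\perm_w(a),\perm_w(\neg a)\Rightarrow\obl(c).
\]
If the arguments for the first two obligations attack each other, the grounded semantics leaves both undecided, and with them the two weak permissions. Suppose instead that each obligation is attacked by the statement that the opposite norm \emph{is applicable}. These statements have no attackers. Both obligations are then rejected, both weak permissions are justified, and $\obl(c)$ follows.
\end{example}

\begin{example}
\label{ex:circle}
The second is circularity, as in the single norm $\perm_w(a)\Rightarrow\obl(\neg a)$, or in the pair
\[
\perm_w(a)\Rightarrow\obl(\neg b)\qquad\quad\perm_w(b)\Rightarrow\obl(\neg a).
\]
The single norm is paradoxical, and the pair gives no reason to prefer one prohibition to the other. But norms are defeasible. An encoding may decline to apply them here and declare everything permitted, which satisfies \eqref{eq:closure}.
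\end{example}

We shall allow an encoding to return \emph{any} verdict on such circular theories, provided that it returns one. With this freedom, no finite list of examples can establish an impossibility (see Section~\ref{sec:discussion}). The counterexample has to be built from the encoding itself. We shall take a long stratified chain of norms, on which the encoding must be right, and bend part of it into a ring. The ring will inherit two extensions from the chain, with opposite verdicts.

\section{Encodings and Weak Permission}
\label{sec:defs}

We use the language of \cite{GR25}, over a countably infinite set of atoms. A literal $l$ is an atom or a negated atom, and $\non l$ is its complement. The deontic literals are $\obl(l)$, $\perm(l)$ and $\perm_w(l)$, for obligation, strong permission and weak permission. The pairs that \emph{conflict} are $\{l,\non l\}$, $\{\obl(l),\obl(\non l)\}$ and $\{\perm(l),\obl(\non l)\}$.

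\begin{definition}[Theory]
A \emph{norm} has the form $a_1,\dots,a_n\Rightarrow c$, where the premises $a_i$ and the head $c$ are literals or deontic literals, and $c$ is not a weak permission. Facts are norms without premises. A \emph{theory} $T$ is a finite set of norms.

The \emph{dependency graph} of $T$ has, for each premise of each norm, an edge from the atom of the head to the atom of the premise. The edge is \emph{negative} if the premise is a weak permission or the head conflicts with the head of some norm of $T$, and \emph{positive} otherwise. The theory is \emph{acyclic} if the graph has no cycle, and \emph{stratified} if no cycle contains a negative edge.
\end{definition}

Theories will be encoded in the rule-based argumentation systems that underlie logic programming \cite{Dung95,WCG09}. Their \emph{statements} come from an arbitrary set that includes the literals and deontic literals.

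\begin{definition}[Argumentation System]
An \emph{argumentation system} $P$ is a finite set of \emph{clauses}
\[
s\leftarrow s_1,\dots,s_n,\naf t_1,\dots,\naf t_m
\]
over statements. An \emph{argument} with conclusion $s$ is a finite tree consisting of such a clause and of arguments for its positive premises $s_1,\dots,s_n$. An argument \emph{negates} $t$ if $\naf t$ occurs in one of its clauses. An argument \emph{attacks} every argument that negates its conclusion.
\end{definition}

Clauses without $\mathsf{not}$ are strict rules. A defeasible rule is expressed by negating the statements that would rebut or undercut it.

A set of arguments \emph{defends} an argument if it attacks all its attackers. It is \emph{admissible} if it is conflict-free and defends its members, and a \emph{complete} extension if it also contains everything it defends. The least complete extension is \emph{grounded} and the maximal ones are \emph{preferred}. An argument is \emph{undecided} in an extension if the extension neither contains nor attacks it. A complete extension is \emph{stable} if no argument is undecided \cite{Dung95}, and \emph{semi-stable} if its set of undecided arguments is minimal under inclusion \cite{CCD12}. The \emph{ideal} \cite{DMT07} and \emph{eager} \cite{Cam07} extensions are the largest admissible sets contained in all preferred and in all semi-stable extensions, respectively; both are complete. As in \cite{GR25}, a statement is \emph{justified} under a semantics if there is an extension and every extension contains an argument for it.

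For a set $X$ of statements, let $\Gamma_P(X)$ be the set of conclusions of the arguments that negate no member of $X$. The operator $\Gamma_P$ reverses inclusion, so $\Gamma_P^2$ is monotone. We call $X$ a \emph{complete set} if $X=\Gamma_P^2(X)\subseteq\Gamma_P(X)$, and a \emph{stable set} if $X=\Gamma_P(X)$. The next lemma is standard \cite{Dung95,WCG09}.

\begin{lemma}
\label{lem:sets}
Taking conclusions is a bijection from complete extensions to complete sets. The extension with conclusions $X$ consists of the arguments that negate no member of $\Gamma_P(X)$. Stable extensions correspond to stable sets, and the grounded extension to the least fixed point of $\Gamma_P^2$.
\end{lemma}

We use two further facts. First, if $X$ satisfies all clauses of $P$, read as classical implications, then $\Gamma_P(X)\subseteq X$. Second, call $P$ \emph{stratified} if no cycle of dependencies among its statements passes through $\mathsf{not}$. Such a system has exactly one complete set, and this set is stable \cite{VRS91}. Hence all seven semantics agree on it.

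We now fix the outcome expected of a stratified theory. We adopt the policy defended in \cite{GR25}: applicable norms with conflicting heads cancel each other, and weak permissions trigger further norms. The clauses below adapt the meta-program for Defeasible Logic \cite{MG99}. The statement $\app(c)$ says that some norm with head $c$ is applicable.

\begin{definition}[Standard Outcome]
\label{def:out}
For a norm $r\colon a_1,\dots,a_n\Rightarrow c$, let $\kappa(r)$ consist of
\[
\app(c)\leftarrow a_1^*,\dots,a_n^*
\qquad\qquad
c\leftarrow\app(c),\naf\app(d_1),\dots,\naf\app(d_k),
\]
together with $\perm(l)\leftarrow\obl(l)$ if $c=\obl(l)$. Here $d_1,\dots,d_k$ are the expressions that conflict with $c$. Further, $\perm_w(l)^*$ is $\naf\obl(\non l)$, and $a_i^*=a_i$ for every other premise.

Let $\kappa(T)=\bigcup_{r\in T}\kappa(r)$, and let $W(T)$ be the least fixed point of $\Gamma^2_{\kappa(T)}$. The set $\Out(T)$ consists of the literals and deontic literals in $W(T)$, and of $\perm_w(l)$ for each literal $l$ over the atoms of $T$ with $\obl(\non l)\notin W(T)$. For stratified $T$ we call it the \emph{standard outcome}.
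\end{definition}

Two atoms are adjacent in $T$ if they occur in a common norm. Let $T[a,\rho]$ be the set of norms of $T$ containing an atom at distance at most $\rho$ from $a$. Sizes count occurrences of symbols, with each atom of a theory and each statement of a system counted as one symbol.

\begin{definition}[Encoding]
An \emph{encoding} $\tau$ maps theories to argumentation systems. It is
\begin{enumerate}
\item \emph{modular} if $\tau(T)=\bigcup_{r\in T}\tau(r)$ for all $T$, where the size of the piece $\tau(r)$ is bounded by a function of the size of $r$;
\item \emph{local} if there is a $\rho$ such that $\tau(T)=\bigcup_a\tau(a,T[a,\rho])$ for all $T$, where $a$ ranges over the atoms of $T$ and the size of the piece $\tau(a,T')$ is bounded by a function of the size of $T'$.
\end{enumerate}
\end{definition}

Every modular encoding is local, with $\rho=0$. A local encoding can also inspect together all the norms for and against a conclusion, as the proof conditions of Defeasible Logic do, and all the norms that use that conclusion.

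\begin{example}
The construction of \cite{GR25} is a modular encoding, when an attack on a weak permission extends to the arguments built on it, as it does in their examples. A norm becomes $c\leftarrow a_1,\dots,a_n,\naf d_1,\dots,\naf d_k$. For each literal $l$ over its atoms, one adds $\perm(l)\leftarrow\obl(l),\naf\obl(\non l)$ and
\begin{equation}
\label{eq:wp}
\perm_w(l)\leftarrow\naf\obl(\non l).
\end{equation}
\end{example}

\begin{definition}[Support for Weak Permission]
\label{def:support}
An encoding $\tau$ \emph{supports weak permission} under a semantics if the following hold for every theory $T$ and every literal $l$ over its atoms.
\begin{description}
\item[Closure.] In $\tau(T)$, $\perm_w(l)$ is justified iff $\obl(\non l)$ is not.
\item[Exclusion.] No complete set of $\tau(T)$ contains both $\perm_w(l)$ and $\obl(\non l)$.
\item[Correctness.] If $T$ is stratified, the literals and deontic literals over its atoms that are justified in $\tau(T)$ are exactly those in $\Out(T)$.
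\end{description}
\end{definition}

Exclusion holds whenever the arguments for a prohibition attack those for the corresponding weak permission. The next proposition generalises Example~\ref{ex:conflict}: conflicts alone are no obstacle for any of the semantics.

\begin{proposition}
\label{prop:strat}
If $T$ is stratified, so is $\kappa(T)$. The modular encoding consisting of $\kappa$ and the clauses \eqref{eq:wp} satisfies the three conditions on stratified theories, under all seven semantics.
\end{proposition}
\begin{proof}
Each statement of $\kappa(T)$ concerns one atom. The dependencies of a statement $\app(c)$ follow edges of the dependency graph of $T$, and all other dependencies stay within one atom. Consider a cycle of $\kappa(T)$ through $\mathsf{not}$. Either it uses a weak permission premise, or it passes from a head $c$ to $\app(d)$, with $d$ in conflict with $c$, and on to a premise of a norm for $d$. In both cases $T$ has a cycle through a negative edge. This proves the first claim. Weak permissions occur in no clause body, so adding \eqref{eq:wp} preserves stratification. The only complete set is then $W(T)\cup\Out(T)$.
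\end{proof}

The negative results need only two forms of norm. Call a theory \emph{simple} if each of its norms is
\[
\obl(\neg b)\Rightarrow\obl(\neg a)
\qquad\text{or}\qquad
\perm_w(b)\Rightarrow\obl(\neg a)
\]
for atoms $a,b$. For instance, the second form says that cycling on the pavement is forbidden where cycling on the road is not. A simple theory has no conflicting heads. We identify it with its dependency graph, in which the two forms give a positive and a negative edge $a\to b$, respectively.

In a stratified simple theory, the \emph{verdict} on $a$ is \emph{forbidden} if $\obl(\neg a)\in\Out(T)$, and \emph{permitted} otherwise. Since $W(T)$ is a stable set, the verdicts obey the following recursion, which determines them:
\begin{equation}
\label{eq:verdict}
\parbox{0.8\linewidth}{$a$ is forbidden iff a possibly empty path of positive edges, followed by one negative edge, leads from $a$ to a permitted atom.}
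\end{equation}
A set of statements \emph{forbids} $a$ if it contains $\obl(\neg a)$ but not $\perm_w(a)$. It \emph{permits} $a$ if it contains $\perm_w(a)$ but not $\obl(\neg a)$. It is \emph{right} for $T$ if it forbids the forbidden atoms of $T$ and permits the others.

\begin{definition}[Dilemma]
A \emph{stable dilemma} for $\tau$ is a simple theory $H$, each of whose cycles has an even number of negative edges, such that some atom of $H$ is forbidden by one stable set of $\tau(H)$ and permitted by another. A \emph{complete dilemma} is defined in the same way with complete sets.
\end{definition}

\section{Modular Encodings and Weak Permission}
\label{sec:modular}

An encoding may treat different atoms in unrelated ways. We first remove this freedom, for modular and local encodings alike, with a canonical partition lemma in the style of Rado \cite{Rado54}. We derive it from the product Ramsey theorem \cite{GRS90}, which we use in the following form. Given finitely many infinite sets $\Omega_c$, a finite partition of $\prod_c[\Omega_c]^2$ and a number $n$, there are $n$-element sets $Y_c\subseteq\Omega_c$ such that $\prod_c[Y_c]^2$ lies in one class. Here $[\Omega]^2$ is the set of two-element subsets of $\Omega$.

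\begin{lemma}
\label{lem:ramsey}
Let $C$ be finite, let $\Omega_c$ $(c\in C)$ be infinite sets, and let $f_1,\dots,f_p$ be functions on $\prod_c\Omega_c$. There are an equivalence relation $\approx$ on $\{1,\dots,p\}$ and sets $I_i\subseteq C$, equal for equivalent indices, with the following property. For every $n$ there are $n$-element sets $Y_c\subseteq\Omega_c$ such that, for all $x,y\in\prod_cY_c$,
\[
f_i(x)=f_j(y)\quad\text{iff}\quad i\approx j\text{ and }x_c=y_c\text{ for all }c\in I_i.
\]
\end{lemma}
\begin{proof}
Fix $n\geq3$ and a linear order on each $\Omega_c$. Classify a family of pairs $(u_c<v_c)_{c\in C}$ by the truth values of all equations $f_i(x)=f_j(y)$ in which each of $x_c,y_c$ is specified to be $u_c$ or $v_c$. Take homogeneous sets of size $n+1$, and obtain $Y_c$ by deleting their largest elements. On $\prod_cY_c$, the truth of $f_i(x)=f_j(y)$ depends only on $i$, $j$ and the \emph{pattern} of $(x,y)$, that is, on which of $<,=,>$ holds in each coordinate. (Where $x_c=y_c$, the deleted element serves as $v_c$.)

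Put $i\approx j$ if $f_i=f_j$ on $\prod_cY_c$. Put $c\in I_i$ if changing coordinate $c$ alone can change $f_i$ there. The implication from right to left follows by changing one coordinate at a time.

Conversely, suppose that $f_i(x)=f_j(y)$ and $x_c\neq y_c$. Since $n\geq3$, there are $x',x'',y'$ such that $(x',y')$ and $(x'',y')$ have the pattern of $(x,y)$, while $x'$ and $x''$ differ exactly at $c$. Then $f_i(x')=f_j(y')=f_i(x'')$, and invariance under patterns gives $c\notin I_i$. So $x$ and $y$ agree on $I_i$. It follows that $f_i(y)=f_i(x)=f_j(y)$, and invariance gives $i\approx j$.

There are finitely many possibilities for $\approx$ and the $I_i$, so one of them occurs for arbitrarily large $n$. The displayed property passes to subsets.
\end{proof}

We apply the lemma to simple theories given as graphs with coloured vertices. Each piece of the encoding is computed from a \emph{neighbourhood}: an edge in the modular case, and $T[a,\rho]$ with $a$ marked in the local case. We shall use finitely many colours and arrange that the vertices of each neighbourhood have distinct colours. There are then finitely many coloured shapes of neighbourhoods.

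Reserve disjoint infinite sets $\Omega_c$ of atoms as names for the vertices of colour $c$. For each shape, write the piece as a word of statements and punctuation marks, padded with blanks to a fixed length. The size bound makes this possible. Each position in the word is a function of the names, and so a function on $\prod_c\Omega_c$. Apply Lemma~\ref{lem:ramsey} to these functions, to a constant function for each mark and for the blank, and to the functions $x\mapsto\obl(\neg x_c)$ and $x\mapsto\perm_w(x_c)$.

Call the $\approx$-classes whose values are statements \emph{symbols}. Given a finite coloured graph $G$, name its vertices from sufficiently large sets $Y_c$. Each piece is then an instance of a fixed template that depends only on the shape. Its statements have the form
\[
g(v_c:c\in I_g),
\]
where $g$ is a symbol and $v_c$ is the vertex of colour $c$ in the neighbourhood. Distinct expressions of this form denote distinct statements. The statements with $I_g=\emptyset$ are called \emph{global}; there are finitely many of them. We write $P(G)$ for the resulting system. It is the encoding of $G$ up to a renaming of statements, and it no longer depends on the chosen names.

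\begin{theorem}
\label{thm:modular}
Let $\tau$ be modular. If $\tau(T)$ has a right stable set for every acyclic simple theory $T$, then $\tau$ has a stable dilemma.
\end{theorem}
\begin{proof}
We use two colours. All edges will be negative and will join vertices of different colours, and no two edges will join the same pair of vertices. So each statement is global, or belongs to one vertex, or belongs to one edge.

Let $G$ have vertices $p_{-1},\dots,p_n$ and $q_0,\dots,q_n$, coloured by the parity of the index, and the edges
\[
p_{k+1}\to q_k\qquad\quad q_{k+1}\to q_k\qquad\quad q_{k+1}\to p_k
\]
whenever both ends exist. The graph is acyclic. By \eqref{eq:verdict}, each $p_k$ is permitted and each $q_k$ is forbidden. Let $X$ be a right stable set of $P(G)$.

The \emph{label} of an edge records the colour of its source and the symbols whose instance on that edge lies in $X$. This includes the global statements and the vertex statements of both ends. The number of labels does not depend on $n$. So for large $n$ there are $1\leq i<j<n$ with $j-i\geq4$ such that each of the edges $p_{k+1}\to q_k$ and $q_{k+1}\to p_k$ has the same label for $k=i$ as for $k=j$. In particular, $j-i$ is even.

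Obtain $H$ from $G$ by adding vertices $x_k$ for $i<k\leq j$, coloured by parity, with the edges
\[
q_{k+1}\to x_k\to q_{k-1}
\qquad\text{and the ring}\qquad
x_j\to x_{j-1}\to\dots\to x_{i+1}\to x_j.
\]
The graph $H$ is bipartite, so all its cycles are even.

Fix $\varepsilon\in\{0,1\}$. Let $x_k$ \emph{imitate} $p_k$ if $k\equiv\varepsilon\pmod2$, and $q_k$ otherwise. Every new edge except $x_{i+1}\to x_j$ then imitates an edge of $G$. Let $x_{i+1}\to x_j$ imitate the edges $p_{k+1}\to q_k$ for $k=i,j$ if $x_j$ imitates $q_j$, and the edges $q_{k+1}\to p_k$ for $k=i,j$ otherwise. In either case the two imitated edges have the same label. We can therefore extend $X$ to a set $X_\varepsilon$ in which every new vertex and edge carries the truth values of what it imitates.

Every edge of $H$ now has the label of an edge of $G$, so $X_\varepsilon$ satisfies $P(H)$. It remains to show that its members are \emph{derivable}, that is, lie in $\Gamma_{P(H)}(X_\varepsilon)$. The members of $X$ are derivable, because $P(G)\subseteq P(H)$.

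A statement that mentions a vertex $v$ of $G$ occurs only in the pieces of the edges at $v$. So the members of $X$ that mention $v$ can be derived within those pieces from true global statements and true vertex statements of the neighbours of $v$. We copy these derivations in two rounds.

First let $x_k$ imitate $p_k$. The two edges at $p_k$ are imitated by $q_{k+1}\to x_k$ and $x_k\to q_{k-1}$, whose other ends lie in $G$. Hence the true statements of $x_k$ and of these two edges are derivable.

Now let $x_k$ imitate $q_k$. Its four edges imitate the four edges at $q_k$, and its neighbours either lie in $G$ or were treated in the first round. Hence all true statements that mention $x_k$ are derivable. Every ring edge has an end of this second kind, so all of $X_\varepsilon$ is derivable.

Thus $X_0$ and $X_1$ are stable sets. One permits $x_j$ and the other forbids it.
\end{proof}

\section{Local Encodings and Weak Permission}
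\label{sec:local}

The last proof gives old vertices new neighbours, which a local encoding can notice. For local encodings we need a construction that preserves every neighbourhood.

\begin{theorem}
\label{thm:local}
Let $\tau$ be local. If $\tau(T)$ has a right stable set for every stratified simple theory $T$, then $\tau$ has a stable dilemma.
\end{theorem}

There are two difficulties. Closing a chain into a ring may make derivations circular; Lemmas~\ref{lem:glue} and~\ref{lem:unroll} prevent this. In addition, the two opposite verdicts must appear on the \emph{same} ring; this is the purpose of Lemma~\ref{lem:idem}.

Let $\tau$ have radius $\rho$, and put $\delta=\rho+1$. The atoms of $T[a,\rho]$ lie within distance $\delta$ of $a$. We build graphs from four kinds of \emph{block}, distinguished by their ports:
\begin{itemize}
\item the \emph{top} $\top$ has one output, and the \emph{bottom} $\bot$ has one input;
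\item the \emph{negation} $\bN$ has one input and one output;
\item the \emph{junction} has two inputs and two outputs.
\end{itemize}
A block consists of a central vertex and, for each port, a path of $\delta$ further vertices. Edges run from the inputs through the centre to the outputs. A \emph{wire} is a directed path of $2\delta$ further vertices, leading from an output (\emph{above} it) to an input (\emph{below} it). The edge leaving the centre of a negation is negative, and all other edges are positive.

A \emph{network} is a finite set of blocks with a wire at every port. A wire is \emph{open} if only one of its ends is attached, and a network without open wires is \emph{closed}. In a stratified network without open outputs, \eqref{eq:verdict} gives all vertices of a wire the same verdict. The wire into a bottom is permitted, and a negation reverses the verdict.

Colour the vertices of a block by its kind and their position in it, and the vertices of a wire by their position. Distinct vertices of one colour are more than $2\delta$ apart, so $P(G)$ is defined for closed networks $G$. Assign to each block its own vertices and, at each port, the nearest $\delta$ vertices of the wire. The union of the pieces of these vertices is the \emph{module} of the block.

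The neighbourhood of such a vertex meets no other block and at most one wire, and its shape does not depend on the rest of the network. Let $K$ be the finite set of non-global symbols that involve only wire colours, and let $K_w$ be the set of their instances on a wire $w$. Then each module is a copy of a fixed system, one for each kind of block, whose statements are
\begin{itemize}
\item global statements,
\item \emph{private} statements, which mention a vertex of the block and occur in no other module, and
\item members of a copy of $K$ for each port.
\end{itemize}
The system $P(G)$ is the union of the modules, with the copies of $K$ at the two ends of each wire $w$ identified with $K_w$. We use the same description for networks with open wires. Notice that $K_w$ contains $\obl(\neg a)$ and $\perm_w(a)$ for each vertex $a$ of $w$.

\begin{definition}[Certificate]
A \emph{certificate} for a network consists of:
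\begin{enumerate}
\item a set $\gamma$ of global statements and a set $M$ of non-global statements such that $\gamma\cup M$ satisfies all modules;
\item a linear order on $M\cap K_w$ for each wire $w$;
\item for each $s\in M$, a \emph{reason}: a clause of a specified module, with head $s$ and with a body that is true in $\gamma\cup M$. If $s$ is on a wire, the reason also specifies the port to which the head belongs. A statement on an open wire may instead be \emph{imported} from the unattached side.
\end{enumerate}
Let $\Delta$ be the graph on $M$ with an arc from each statement to the non-global positive premises of its reason, and to all smaller statements on the same wire. We require $\Delta$ to be acyclic.

The \emph{type} of a wire $w$ consists of $\gamma$, the ordered set $M\cap K_w$ viewed as a subset of $K$, and, for each of its members, the side (above or below) from which it has its reason or is imported.
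\end{definition}

There are finitely many types. Since $\Delta$ is acyclic and includes the orders of the wires,
\begin{equation}
\label{eq:descend}
\parbox{0.8\linewidth}{a non-empty path of $\Delta$ between two statements of one wire ends at a smaller statement than it starts from.}
\end{equation}
A stable set of a closed network yields a certificate for each component: list its members in an order of derivation, and read off the reasons and the orders.

A \emph{segment} is a network with exactly two open wires, an input and an output. In the concatenation $SS'$, the output wire of $S$ is identified with the input wire of $S'$. We use the same notation when $S$ or $S'$ has only one open wire. A certificate for a segment is \emph{insulated} if $\Delta$ has no path between its two open wires, in either direction.

\begin{lemma}
\label{lem:glue}
\begin{enumerate}
\item A certificate for $SS'$ restricts to certificates for $S$ and $S'$. Conversely, certificates for $S$ and $S'$ that give the common wire the same type combine into one for $SS'$. Both operations preserve types.
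\item If a certificate for a concatenation of segments is insulated on one factor, then it is insulated.
\item Suppose that an insulated certificate gives both open wires of a segment the type $t$. Then the closed network obtained by identifying them has a certificate that gives this wire the type $t$.
\item Let $G$ and $R$ be disjoint closed networks, and let $X$ be a stable set of $P(G)$. If $R$ has a certificate with sets $\gamma$ and $M$, where $\gamma$ is the global part of $X$, then $X\cup M$ is a stable set of $P(G\cup R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) In a restriction, a statement whose reason lies in the other part becomes imported. In a combination, equality of types ensures that the truth values and orders agree, and that each true statement on the common wire receives exactly one reason. A cycle of $\Delta$ would split into paths, each lying in one part and having both ends on the common wire. By \eqref{eq:descend} all these paths descend, which is impossible.

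(2) A path between the two outer wires contains a subpath that crosses the given factor from one of its open wires to the other.

(3) Truth values, orders and reasons match as in (1). A cycle would split into paths of the segment with both ends on open wires. By insulation, each such path starts and ends on the same wire. So all of them descend in the order given by $t$, which is impossible.

(4) The set $X\cup M$ satisfies all clauses. The members of $X$, including those of $\gamma$, have their derivations in $P(G)$. The members of $M$ are then derived from their reasons, by induction along $\Delta$.
\end{proof}

Let $\bB$ be the segment consisting of one junction whose second output is wired to its own second input. Let $U$ be a network whose only open wire is an output, and $L$ one whose only open wire is an input. Put $k=|K|$.

The segment $\bB[U,L]$ has junctions $J_0,\dots,J_{2k+1}$ arranged in a cycle, with the second output of each wired to the second input of the next. The first input of $J_0$ and the first output of $J_{k+1}$ stay open. Every other first input is joined to its own copy of $U$, and every other first output to its own copy of $L$.

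\begin{lemma}
\label{lem:unroll}
Suppose that $\bB$ has a certificate with input type $t$ and output type $t'$, that $U$ has one with output type $t$, and that $L$ has one with input type $t'$. Then $\bB[U,L]$ has an insulated certificate with input type $t$ and output type $t'$.
\end{lemma}
\begin{proof}
First consider the cycle of junctions alone, and copy the certificate for $\bB$ onto each junction. A statement on a wire of the cycle takes its reason from the junction above or below, as its original on the loop of $\bB$ does. The map from statements to their originals sends arcs to arcs. Hence the new graph $\Delta$ is acyclic, and no path contains two copies of one statement.

Both ends of any arc belong to a single junction with its four wires. So a path between the first input of $J_0$ and the first output of $J_{k+1}$ meets at least $k+1$ wires of the cycle, whichever way it goes round. It would contain two copies of one of the $k$ statements on the loop of $\bB$. Therefore there is no such path.

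Now attach the copies of $U$ and $L$ one at a time, as in Lemma~\ref{lem:glue}(1). A path that enters a copy must leave it by the same wire. By \eqref{eq:descend}, that excursion can be replaced by a single arc of the wire. So the certificate is insulated.
\end{proof}

By \eqref{eq:verdict}, the verdict on the input of a stratified segment is a function of the verdict on its output. Call a segment \emph{neutral} if it is stratified, this function is the identity, and every directed path from the input to the output has an even number of negative edges. The segments $\bB$ and $\bB\bN\bB\bN$ are neutral, and so is any concatenation of neutral segments. The segment $\bB[U,L]$ is neutral when $U$ and $L$ are stratified and the input of $L$ is permitted. Indeed, the copies of $U$ are not reachable from its input, and the copies of $L$ contribute no prohibition.

Let $\Theta(S)$ be the set of pairs of input and output types of the certificates for a segment $S$. By Lemma~\ref{lem:glue}(1), $\Theta(SS')$ is the relational product $\Theta(S)\Theta(S')$.

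\begin{lemma}
\label{lem:idem}
There are a neutral segment $E$ ending in $\bB\bN\bB\bN$ and a number $m\geq1$ such that $\Theta(EE)=\Theta(E)$, and $\Theta((ESE)^m)=\Theta(E)$ for every neutral segment $S$.
\end{lemma}
\begin{proof}
The relations $\Theta(S)$ with $S$ neutral form a finite semigroup $\mathcal M$. Choose $m$ such that $x^m$ is idempotent for all $x\in\mathcal M$. Consider the neutral segments $E$ ending in $\bB\bN\bB\bN$ for which $e=\Theta(E)$ is idempotent; one example is $(\bB\bN\bB\bN)^m$. Choose one for which $e\mathcal Me$ has the fewest elements.

For neutral $S$, the segment $(ESE)^m$ is another candidate, and $f=\Theta((ESE)^m)$ satisfies $ef=fe=f$. So $f\mathcal Mf\subseteq e\mathcal Me$, and the two sets are equal by minimality. Then $e=eee\in f\mathcal Mf$, whence $e=fe=f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $E=E'\bB\bN\bB\bN$ and $m$ from Lemma~\ref{lem:idem}, where $E'$ may be empty, and put $e=\Theta(E)$. Let $Z_0=\bot$ and $Z_1=\bN\bot$. The input of $Z_0$ is permitted and that of $Z_1$ is forbidden. For $i\in\{0,1\}$, write $E=A_i\bB A_i'$, where
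\[
A_0=E',\quad A_0'=\bN\bB\bN,\qquad\quad A_1=E'\bB\bN,\quad A_1'=\bN.
\]
Define
\[
U_i=\top EA_i,\qquad
L_i=A_i'EZ_i,\qquad
F_i=A_i\,\bB[U_i,L_i]\,A_i',\qquad
V_i=(EF_iE)^m.
\]
For both values of $i$ the input of $L_i$ is permitted. So $F_i$ arises from $E$ by replacing $\bB$ with a neutral segment, and is neutral. Hence $V_i$ is neutral, and $\Theta(V_i)=e$ by Lemma~\ref{lem:idem}.

Let $h$ be the number of types, and put
\[
D_0=(EEE)^mV_1,\qquad D_1=V_0(EEE)^m,\qquad G_i=\top D_i^{\,h}Z_i.
\]
The disjoint union $G$ of $G_0$ and $G_1$ is a closed stratified network. Let $X$ be a right stable set of $P(G)$, and fix the certificates that it yields for $G_0$ and $G_1$. Both have the global part of $X$ as their set $\gamma$.

\emph{Step 1: a common segment for both chains.} Take a factor $D_i$ of $G_i$ and one of its $m$ displayed triples $EEE$. Write the middle member as $A_i\bB A_i'$, and let $t,t'$ be the input and output types of this $\bB$. The part of $G_i$ above it is $\top SA_i$ and the part below it is $A_i'S'Z_i$, where $S$ and $S'$ are non-empty concatenations of copies of $E$ and $V_{1-i}$. Thus $\Theta(S)=\Theta(S')=e=\Theta(E)$.

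By Lemma~\ref{lem:glue}(1), $U_i$ has a certificate with output type $t$, and $L_i$ has one with input type $t'$. By Lemmas~\ref{lem:unroll} and~\ref{lem:glue}(1,2), $F_i$ has an insulated certificate with the same input and output types as the middle $E$.

Replacing the middle member of each triple by $F_i$ turns $D_i$ into $V_0V_1$, whether $i$ is $0$ or $1$. So for each of the $h$ factors $D_i$ of $G_i$, the segment $V_0V_1$ has an insulated certificate with the same input and output types as that factor.

\emph{Step 2: closing the ring.} Among the $h+1$ wires that bound these factors, two have the same type $t_i$. By Step~1 and Lemma~\ref{lem:glue}(1,2), there is a $j_i\geq1$ such that $(V_0V_1)^{j_i}$ has an insulated certificate with type $t_i$ at both ends. By repetition, so has $(V_0V_1)^{j_0j_1}$.

Let $R$ be obtained from this last segment by identifying its open wires, and call the resulting wire $w$. By Lemma~\ref{lem:glue}(3), $R$ has a certificate that gives $w$ the type $t_0$, and another that gives it the type $t_1$. Let $H$ be the disjoint union of $G$ and $R$. By Lemma~\ref{lem:glue}(4), these certificates yield stable sets $X_0$ and $X_1$ of $P(H)$.

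\emph{Step 3: the verdicts.} The segments $D_i$ are neutral. So the wires that bound them are all permitted in $G_0$ and all forbidden in $G_1$. Since $X$ is right, the types $t_0$ and $t_1$ record these verdicts. Hence $X_0$ permits the vertices of $w$ and $X_1$ forbids them.

Finally, a cycle of $H$ that avoids $w$ has no negative edge. A cycle through $w$ runs from the input to the output of a neutral segment, so it has an even number of negative edges. Thus $H$ is a stable dilemma.
\end{proof}

We transfer both theorems to complete sets by doubling the statements, following Janhunen et al.\ \cite{JNSSY06}.

\begin{corollary}
\label{cor:complete}
Theorems~\ref{thm:modular} and~\ref{thm:local} remain true when ``stable'' is replaced by ``complete'' in both the hypothesis and the conclusion.
\end{corollary}
\begin{proof}
Introduce a new statement $z$, and a new statement $s^\bullet$ for each statement $s$. Replace each clause $s\leftarrow s_1,\dots,s_n,\naf t_1,\dots,\naf t_m$ of a system $P$ by
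\begin{gather*}
s\leftarrow s_1,\dots,s_n,\naf t_1^\bullet,\dots,\naf t_m^\bullet
\qquad\quad
s^\bullet\leftarrow s_1^\bullet,\dots,s_n^\bullet,\naf t_1,\dots,\naf t_m\\
z\leftarrow s,\naf s^\bullet,\naf z.
\end{gather*}
The stable sets of the new system are the sets $X\cup\{s^\bullet:s\in Y\}$ with $X=\Gamma_P(Y)$, $Y=\Gamma_P(X)$ and $X\subseteq Y$. Their parts $X$ are exactly the complete sets of $P$. The replacement preserves modularity and locality, so the theorems apply to the transformed encoding.
\end{proof}

\begin{theorem}
\label{thm:no}
No local encoding supports weak permission under the grounded, complete, preferred, stable or ideal semantics. This remains true if the three conditions are required only of simple theories. For modular encodings, it remains true if, in addition, Correctness is required only of acyclic theories.
\end{theorem}
\begin{proof}
Suppose that $\tau$ satisfies the conditions under one of these semantics. Let $T$ be a stratified simple theory, acyclic in the modular case. By Correctness, $\tau(T)$ has an extension, and each extension concludes all of $\Out(T)$. By Exclusion, its set of conclusions is right for $T$. This set is complete, and under the stable semantics it is stable.

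Under the stable semantics, Theorem~\ref{thm:modular} or~\ref{thm:local} gives a stable dilemma at some atom $a$. Neither $\obl(\neg a)$ nor $\perm_w(a)$ is justified there, contrary to Closure.

Under the other four semantics, Corollary~\ref{cor:complete} gives a theory with two complete extensions, one concluding $\obl(\neg a)$ and the other $\perm_w(a)$. Extend each to a preferred extension. By Exclusion, the first of these does not conclude $\perm_w(a)$, and the second does not conclude $\obl(\neg a)$. But a statement justified under the grounded, complete, preferred or ideal semantics is a conclusion of every preferred extension. So neither statement is justified, again contrary to Closure.
\end{proof}

One might hope to avoid the problem by banning weak permissions from the premises of norms. This does not help, because a conflict that cancels can do the same work.

\begin{corollary}
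\label{cor:conflict}
Under the five semantics of Theorem~\ref{thm:no}, no local encoding satisfies the three conditions on all theories in which $\perm_w$ does not occur.
\end{corollary}
\begin{proof}
The preceding proofs work over any infinite set of atoms. Restrict simple theories to an infinite set with infinite complement, and take from the complement distinct atoms $n_{ab}$ for all pairs $(a,b)$. Obtain $T^\circ$ from a simple theory $T$ by replacing each norm $\perm_w(b)\Rightarrow\obl(\neg a)$ with
\[
\Rightarrow\obl(\neg n_{ab})\qquad\quad
\obl(\neg b)\Rightarrow\obl(n_{ab})\qquad\quad
\obl(\neg n_{ab})\Rightarrow\obl(\neg a).
\]
This subdivides a negative edge into a positive and a negative one, so it preserves stratification. In the standard outcome of $T^\circ$, $\obl(\neg n_{ab})$ holds iff $\obl(\neg b)$ does not. So the verdicts on the old atoms obey \eqref{eq:verdict} and are unchanged.

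If $\tau$ is local with radius $\rho$, then $T\mapsto\tau(T^\circ)$ is local with radius $\rho+1$: include the pieces of the atoms $n_{ab}$ in the piece of $a$. If $\tau$ satisfied the conditions on all theories $T^\circ$, this encoding would contradict Theorem~\ref{thm:no}.
\end{proof}

\section{A Semi-Stable Encoding for Weak Permission}
\label{sec:semi}

By the Knaster--Tarski theorem, $W(T)$ is the least set $Y$ with $\Gamma^2_{\kappa(T)}(Y)\subseteq Y$. A modular encoding can guess $Y$ and check this inclusion. To select the least such set, we make each member of the guess cost one undecided argument. The semi-stable semantics then minimises the cost.

\begin{definition}[Closing Encoding]
For a norm $r$, let $\Sigma(r)$ consist of the statements of $\kappa(r)$ and of $\obl(l)$ for each literal $l$ over the atoms of $r$. The piece $\tau^*(r)$ contains the following clauses, in which all auxiliary statements are new.
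\begin{enumerate}
\item For each clause $s\leftarrow s_1,\dots,s_n,\naf t_1,\dots,\naf t_m$ of $\kappa(r)$:
\[
s'\leftarrow s_1',\dots,s_n',\naf t_1,\dots,\naf t_m
\qquad
s''\leftarrow s_1'',\dots,s_n'',\naf t_1',\dots,\naf t_m'.
\]
\item For each $s\in\Sigma(r)$:
\begin{gather*}
s\leftarrow\naf\bar s\qquad\quad
\bar s\leftarrow\naf s\qquad\quad
\err\leftarrow s'',\naf s\\
\free(s)\leftarrow\naf s,\naf\err\qquad\quad
\cost(s)\leftarrow\naf\cost(s),\naf\free(s).
\end{gather*}
\item The clauses $\free\leftarrow\naf\err$ and $\cost\leftarrow\naf\cost,\naf\free$.
\item The clause \eqref{eq:wp} for each literal $l$ over the atoms of $r$.
\end{enumerate}
We put $\tau^*(T)=\bigcup_{r\in T}\tau^*(r)$.
\end{definition}

\begin{theorem}
\label{thm:yes}
The encoding $\tau^*$ is modular and has linear size. For every theory $T$, the system $\tau^*(T)$ has exactly one semi-stable extension. The literals and deontic literals that this extension concludes are those in $\Out(T)$, and no two of them conflict. Consequently, $\tau^*$ supports weak permission under the semi-stable and eager semantics.
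\end{theorem}
\begin{proof}
Modularity and size are clear from the definition. Let $T$ be non-empty, and write $\Sigma=\bigcup_{r\in T}\Sigma(r)$, $\Gamma=\Gamma_{\kappa(T)}$ and $W=W(T)$.

Consider a complete extension of $\tau^*(T)$ with set of conclusions $Q$. Call a statement \emph{true} if it is in $Q$, and \emph{false} if it is outside $\Gamma_{\tau^*(T)}(Q)$. By Lemma~\ref{lem:sets}, an argument is in the extension iff all statements that it negates are false. It is attacked by the extension iff one of them is true. Let $X$ be the set of true members of $\Sigma$, and $Y\supseteq X$ the set of members that are not false. By item~1, $s'$ is true iff $s\in\Gamma(Y)$. Hence $s''$ is not false iff $s\in\Gamma^2(Y)$.

If $\err$ is false, its clauses give $\Gamma^2(Y)\subseteq X\subseteq Y$. Then $W\subseteq Y$, and so $W=\Gamma^2(W)\subseteq\Gamma^2(Y)\subseteq X$. Thus
\begin{equation}
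\label{eq:err}
\text{if $\err$ is false, then } W\subseteq X.
\end{equation}

There is a single argument $C_s$ for $\cost(s)$, and a single argument $C$ for $\cost$. They attack themselves, so they belong to no extension. Therefore $C_s$ is undecided unless $\free(s)$ is true, that is, unless both $s$ and $\err$ are false. Likewise, $C$ is undecided unless $\err$ is false.

By \eqref{eq:err}, the arguments $C_s$ with $s\in W$ are undecided in every complete extension. If no other argument is undecided, then $\err$ and all members of $\Sigma\setminus W$ are false. In that case $X=Y=W$, again by \eqref{eq:err}.

Conversely, $X=Y=W$ forces the values of all other statements:
\begin{itemize}
\item $\bar s$ is true iff $s\notin W$, $s'$ iff $s\in\Gamma(W)$, $s''$ iff $s\in W$, and $\perm_w(l)$ iff $\obl(\non l)\notin W$; each is false otherwise;
\item $\err$ is false, $\free$ is true and $\cost$ is false;
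\item for $s\notin W$, $\free(s)$ is true and $\cost(s)$ is false;
\item for $s\in W$, $\free(s)$ is false and $\cost(s)$ is neither true nor false.
\end{itemize}
With these values, $\Gamma_{\tau^*(T)}$ exchanges the set of true statements and the set of statements that are not false. So they define a complete extension. Since only $C_s$ negates $\cost(s)$, its undecided arguments are exactly the $C_s$ with $s\in W$. Every other complete extension has a strictly larger set of undecided arguments. This extension is therefore the only semi-stable one, and it is also the eager extension. Its literals and deontic literals form $\Out(T)$.

Closure and Correctness now follow from Definition~\ref{def:out}. Exclusion holds because \eqref{eq:wp} is the only clause for $\perm_w(l)$.

It remains to exclude conflicts. Suppose that $c\in W=\Gamma(\Gamma(W))$ is derived by the clause whose body begins with $\app(c)$. Then $\app(c)\in W$, and $\app(d)\notin\Gamma(W)\supseteq W$ for every $d$ in conflict with $c$. So two conflicting members of $W$ cannot both be derived in this way. The only other possibility is that $\perm(l)$ is derived from $\obl(l)$ while $\obl(\non l)\in W$. But then $W$ contains both obligations, which we have just excluded.
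\end{proof}

\begin{example}
In Example~\ref{ex:conflict}, $W(T)$ contains $\app(\obl(a))$ and $\app(\obl(\neg a))$, and hence neither obligation. The semi-stable extension concludes $\perm_w(a)$, $\perm_w(\neg a)$ and $\obl(c)$. For both theories of Example~\ref{ex:circle}, $W(T)$ is empty, and everything is weakly permitted.
\end{example}

\section{Discussion}
\label{sec:discussion}

Our results change the diagnosis of the problem. A conflict between obligations can be handled under any of the seven semantics by a suitable encoding (Proposition~\ref{prop:strat}). What five of them cannot do, under any local encoding, is answer every case while remaining right about the stratified ones. The theories on which they fail need contain neither a conflict nor an odd cycle of weak permissions.

Corollary~\ref{cor:complete} applies to $\tau^*$ too, so this encoding has a complete dilemma. The preferred semantics must keep an extension for each side of it. The semi-stable semantics compares extensions by what they leave undecided, and can thereby choose between incompatible ones.

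Several hypotheses of the negative results are easily seen to be needed.

\emph{Closure outside the stratified theories.} Without it, Proposition~\ref{prop:strat} gives a modular solution. The requirement is a demanding one. The dedicated semantics of \cite{GR25} does not meet it either: on the single norm of Example~\ref{ex:circle}, it justifies neither $\perm_w(a)$ nor $\obl(\neg a)$.

\emph{Locality.} An unrestricted encoding can compute $\Out(T)$ and list its members as facts. The reasoning is then done before argumentation begins.

\emph{Correctness for theories of every size.} Fix $k$, and make $6k$ copies of each clause of $\kappa$. Let the negated statements of each copy refer to the preceding copy, and delete them in the first. Copy $j$ then derives $\Gamma^j_{\kappa(T)}(\emptyset)$. Use the original statements in the last copy, and add \eqref{eq:wp}. This modular encoding always yields a stratified system, so it satisfies Closure and Exclusion under all seven semantics. If $T$ has at most $k$ norms, then $\kappa(T)$ has at most $3k$ heads, and the last copy derives $W(T)$. This is why no finite list of examples proves Theorem~\ref{thm:no}.

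\emph{Positive cycles in Theorem~\ref{thm:local}.} Here ``stratified'' cannot be replaced by ``acyclic''. For a simple theory, derive $\obl(\neg a)$ from $\obl(\neg b)$ along a positive edge $a\to b$, and from a statement $\mathsf{clear}(b)$ along a negative one. Derive $\mathsf{clear}(a)$ when all positive successors of $a$ are clear and all negative successors are forbidden, and add \eqref{eq:wp}. This local encoding always has exactly one stable set, which is right on acyclic theories. But it never clears two atoms whose prohibitions merely imply each other, so their permission does not trigger further norms.

The positive result also has a limit. In a theory that is not stratified, a prohibition may be left undecided by the grounded semantics of $\kappa(T)$. The corresponding weak permission is then justified under $\tau^*$, but need not trigger further norms. Some such restriction is unavoidable: for the single norm of Example~\ref{ex:circle}, Closure rules out that the head is justified exactly when the premise is. Finally, we have considered only sceptical justification, and we have not treated priorities between norms or preferences between whole arguments.

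\section{Related Work}
\label{sec:related}

The closest work is that of Governatori \cite{Gov24} and Governatori and Rotolo \cite{GR25}. We take from \cite{GR25} the language, the Closure principle and the policy that conflicting norms cancel. Their negative results concern fixed representations of the norms, whereas Theorem~\ref{thm:no} ranges over all local ones. Beirlaen, Heyninck and Stra{\ss}er \cite{BHS19} discuss arguments for weak permission under the grounded semantics. Defeasible Deontic Logic \cite{GORS13} obtains weak permission from a constructive refutation of the contrary obligation.

It is known that a suitable translation can reproduce the cancellation of conflicts. This is shown by the meta-program of Maher and Governatori \cite{MG99}, and by the translation of Carneades into ASPIC$^+$ by van Gijzel and Prakken \cite{GP12}. Proposition~\ref{prop:strat} is an instance of their idea. The operator $\Gamma^2$ is that of Van Gelder's alternating fixpoint \cite{VG93}.

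Janhunen \cite{Jan06} studies modular translations between classes of logic programs, and Dvo\v{r}\'ak and Woltran \cite{DW11} study translations between argumentation semantics. Self-attacking arguments, as in $\tau^*$, are a familiar device in the latter setting. Those translations must reproduce a given semantics on every input. Our negative results leave the verdicts on non-stratified theories entirely free. Flum, Kubierschky and Lud\"ascher \cite{FKL97} show that, on finite structures, every well-founded Datalog program has an equivalent that leaves nothing undefined. Theorem~\ref{thm:no} shows that the undecided cases of $\kappa$ cannot be removed by any local rewriting.

Our proofs draw on ideas from other areas. Pumping a finite certificate goes back to Rabin's work on tree automata \cite{Rabin70}. The nearest analogue of Theorem~\ref{thm:local} is the result of Hummel, Michalewski and Niwi\'nski \cite{HMN09} that two disjoint co-B\"uchi languages of infinite trees need not be separable by a Borel set. Our setting differs in that theories are finite graphs, and an encoding can use names and pass information in both directions. Removing the dependence on names by Ramsey's theorem follows Naor and Stockmeyer \cite{NS95}. Covering graphs were used against local computation by Angluin \cite{Ang80}, and G\"o\"os and Suomela \cite{GS16} glue certified graphs to obtain lower bounds. Lemma~\ref{lem:idem} is the standard argument about minimal idempotents in a finite semigroup.

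\section{Summary}
\label{sec:summary}

We asked which standard argumentation semantics admit a local encoding of norms that satisfies Closure and Exclusion on all theories and is correct on stratified ones. The grounded, complete, preferred, stable and ideal semantics admit none. This remains so for theories without conflicts, and for theories that do not mention weak permission. The semi-stable and eager semantics admit one that translates each norm separately, has linear size and always yields a single extension.

\begin{thebibliography}{99}

\bibitem{AB71} C.~E. Alchourr\'on and E.~Bulygin. \emph{Normative Systems}. Springer, 1971.

\bibitem{Ang80} D.~Angluin. Local and global properties in networks of processors. In \emph{Proc.\ STOC}, 1980.

\bibitem{BHS19} M.~Beirlaen, J.~Heyninck and C.~Stra{\ss}er. Structured argumentation with prioritized conditional obligations and permissions. \emph{Journal of Logic and Computation} 29, 2019.

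\bibitem{Cam07} M.~Caminada. Comparing two unique extension semantics for formal argumentation: ideal and eager. In \emph{Proc.\ BNAIC}, 2007.

\bibitem{CCD12} M.~Caminada, W.~Carnielli and P.~E. Dunne. Semi-stable semantics. \emph{Journal of Logic and Computation} 22, 2012.

\bibitem{Dung95} P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence} 77, 1995.

\bibitem{DMT07} P.~M. Dung, P.~Mancarella and F.~Toni. Computing ideal sceptical argumentation. \emph{Artificial Intelligence} 171, 2007.

\bibitem{DW11} W.~Dvo\v{r}\'ak and S.~Woltran. On the intertranslatability of argumentation semantics. \emph{Journal of Artificial Intelligence Research} 41, 2011.

\bibitem{FKL97} J.~Flum, M.~Kubierschky and B.~Lud\"ascher. Total and partial well-founded Datalog coincide. In \emph{Proc.\ ICDT}, 1997.

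\bibitem{GP12} B.~van Gijzel and H.~Prakken. Relating Carneades with abstract argumentation via the ASPIC$^+$ framework for structured argumentation. \emph{Argument \& Computation} 3, 2012.

\bibitem{GS16} M.~G\"o\"os and J.~Suomela. Locally checkable proofs in distributed computing. \emph{Theory of Computing} 12, 2016.

\bibitem{Gov24} G.~Governatori. Weak permission is not well-founded, grounded and stable. arXiv preprint, 2024.

\bibitem{GORS13} G.~Governatori, F.~Olivieri, A.~Rotolo and S.~Scannapieco. Computing strong and weak permissions in defeasible logic. \emph{Journal of Philosophical Logic} 42, 2013.

\bibitem{GR25} G.~Governatori and A.~Rotolo. Deontic argumentation. arXiv preprint, 2025. A version appears in CEUR Workshop Proceedings 4071.

\bibitem{GRS90} R.~L. Graham, B.~L. Rothschild and J.~H. Spencer. \emph{Ramsey Theory}, 2nd edition. Wiley, 1990.

\bibitem{HMN09} S.~Hummel, H.~Michalewski and D.~Niwi\'nski. On the Borel inseparability of game tree languages. In \emph{Proc.\ STACS}, 2009.

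\bibitem{Jan06} T.~Janhunen. Some (in)translatability results for normal logic programs and propositional theories. \emph{Journal of Applied Non-Classical Logics} 16, 2006.

\bibitem{JNSSY06} T.~Janhunen, I.~Niemel\"a, D.~Seipel, P.~Simons and J.-H. You. Unfolding partiality and disjunctions in stable model semantics. \emph{ACM Transactions on Computational Logic} 7, 2006.

\bibitem{MG99} M.~J. Maher and G.~Governatori. A semantic decomposition of defeasible logics. In \emph{Proc.\ AAAI}, 1999.

\bibitem{NS95} M.~Naor and L.~Stockmeyer. What can be computed locally? \emph{SIAM Journal on Computing} 24, 1995.

\bibitem{Rabin70} M.~O. Rabin. Weakly definable relations and special automata. In \emph{Mathematical Logic and Foundations of Set Theory}. North-Holland, 1970.

\bibitem{Rado54} R.~Rado. Direct decomposition of partitions. \emph{Journal of the London Mathematical Society} 29, 1954.

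\bibitem{VG93} A.~Van Gelder. The alternating fixpoint of logic programs with negation. \emph{Journal of Computer and System Sciences} 47, 1993.

\bibitem{VRS91} A.~Van Gelder, K.~A. Ross and J.~S. Schlipf. The well-founded semantics for general logic programs. \emph{Journal of the ACM} 38, 1991.

\bibitem{WCG09} Y.~Wu, M.~Caminada and D.~M. Gabbay. Complete extensions in argumentation coincide with 3-valued stable models in logic programming. \emph{Studia Logica} 93, 2009.

\end{thebibliography}

\end{document}
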